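# Appointment Sequencing with Marginal Information: Beyond Ordering by Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-resource appointment scheduling in which the planner has only marginal information on job durations and minimizes worst-case expected waiting and overtime cost. For known means and variances, Mak, Rong, and Zhang proved that ordering by variance is optimal, provided that durations may be negative and their formula returns nonnegative time allowances. We treat the problem without these restrictions. For nonnegative durations whose marginals lie in arbitrary convex, uniformly integrable sets, we express the optimal allowances through one scalar and characterize the pairwise ordering rules valid for all horizons and overtime rates. If each job's worst-case expected overrun is efficiently computable, the joint sequencing and scheduling problem has a randomized fully polynomial approximation scheme and a deterministic polynomial-time approximation scheme. Both carry an exponentially small additive error, which is unnecessary for mean-variance and mean-support data. Exact mean-variance sequencing is NP-hard whether or not negative durations are allowed. When they are allowed, we also weaken the known condition for ordering by variance and give a $(5/4+\epsilon)$-approximation that needs no such condition.

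*Keywords:* appointment sequencing; distributionally robust optimization; stochastic orders; approximation schemes

## 1. Introduction

A hospital that has booked a day of surgeries for one operating room must still choose their order and their planned starting times. Durations are random, and the records for a given procedure and surgeon often support only a few summary statistics. Mak et al. (2014), hereafter MRZ, proposed a min–max model that uses only marginal moments. Their main result concerns known means and variances. It gives a formula for the optimal time allowances and proves that ordering by increasing variance (OV) is optimal.

That result has two restrictions. The adversary may use negative durations, and the formula must return nonnegative allowances. MRZ give a conic program for nonnegative durations but report that it does not yield their structural results. They also show, with three jobs, that OV can fail without the second restriction.

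This paper removes both restrictions and replaces means and variances by general marginal information. We first describe the model, then review earlier work and summarize the results.

### 1.1. The Model

There are $n\ge2$ jobs, a horizon $T\ge0$, and an overtime rate $\gamma>0$. The planner chooses a sequence $\psi$, where $\psi_i$ is the job in position $i$, and allowances in $\mathcal S=\{\mathbf s\ge0:\sum_i s_i\le T\}$. Given durations $\mathbf p$, the cost is
$$
f=\sum_{i=2}^nW_i+\gamma W_{n+1},\qquad W_1=0,\quad W_{i+1}=(W_i+p_{\psi_i}-s_i)^+ .
$$
We write $\pi_i=\gamma+n-i$.

The distribution of $p_j$ belongs to a set $\mathcal F_j$, and the dependence between jobs is unrestricted. Let $\Phi(\psi,\mathbf s)$ be the supremum of $E[f]$ over all such joint distributions, and put
$$
G(\psi)=\min_{\mathbf s\in\mathcal S}\Phi(\psi,\mathbf s),\qquad \mathrm{OPT}=\min_\psi G(\psi).
$$

**Assumption 1.** Each $\mathcal F_j$ is nonempty, convex, and uniformly integrable.

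This assumption holds throughout. It covers known marginals with finite mean, and any feasible marginal moment constraints that include a second moment or a bounded support. Durations are called *nonnegative* if every distribution in every $\mathcal F_j$ is supported on $[0,\infty)$.

In the *mean-variance* model, $\mathcal F_j$ is specified by a mean $\mu_j>0$ and a standard deviation $\sigma_j>0$. We write $\mathrm{MV}_{\mathbb R}$ when the support is $\mathbb R$ and $\mathrm{MV}_+$ when it is $[0,\infty)$.

To state the result of MRZ, index the jobs by increasing variance and let $\eta(u)=(1/2-u)/\sqrt{u(1-u)}$. Let $\hat\kappa$ be the unique root in $(0,\gamma)$ of $\sum_i[\mu_i+\sigma_i\eta(\kappa/\pi_i)]=T$. Their Theorems 2 and 3 say that if
$$
\hat s_i:=\mu_i+\sigma_i\eta(\hat\kappa/\pi_i)\ge0\quad\text{for all }i,\tag{C}
$$
then OV with allowances $\hat{\mathbf s}$ is optimal in $\mathrm{MV}_{\mathbb R}$.

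Condition (C) excludes some ordinary instances. Take 20 identical jobs with $\gamma=2$ and $T=20\mu$. The twenty values of $\eta$ sum to zero, while the first nineteen sum to more than $\sum_{k=1}^{19}\eta(2/(k+2))>14$. So (C) fails whenever $\sigma\ge\mu/14$.

### 1.2. Related Literature

Related robust models use covariances (Kong et al. 2013), no-shows (Jiang et al. 2017), Wasserstein balls (Jiang et al. 2019), or independence together with mean absolute deviations (van Eekelen et al. 2025). Closest to our setting, Chen et al. (2022) give conditions under which worst-case expectations with known marginals are efficiently computable, with applications to scheduling. Bounds built from single-job expected overruns go back to Meilijson and Nádas (1979) and Klein Haneveld (1986). The one-job mean-variance bound is due to Scarf (1958).

With independent durations, OV need not be optimal (Kong et al. 2016), and de Kemp et al. (2021) bound its loss under a dilation ordering. Sequencing is NP-hard for scenario inputs (Mancilla and Storer 2012). Mittal et al. (2014), Schulz and Udwani (2019), and Gmeiner and Schulz (2026) study ordering under interval uncertainty. These results concern other objectives. We know of no earlier hardness result or approximation scheme for the sequencing problem of MRZ.

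Our reduction leads to an assignment problem with convex, resource-dependent costs. For linear costs, such problems are NP-hard (Yedidsion et al. 2011) and solvable in pseudo-polynomial time (Shabtay et al. 2015). Our schemes borrow two established ideas. One is the use of exact matching for multicriteria approximation (Papadimitriou and Yannakakis 2000). The other is the enumeration of rounded cost profiles for ordered objectives (Aouad and Segev 2019).

### 1.3. Our Results and Discussion of Their Scope

For nonnegative durations we prove the following.

1. For every sequence, $T$, and $\gamma$, the scheduling problem has the same value as a multi-item newsvendor problem with a budget. Optimal allowances follow from one multiplier (Theorem 1).
2. One job can always be moved ahead of another by an exchange, without loss, exactly when it is smaller in a worst-case version of the excess wealth order (Theorem 2).
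3. Given an evaluation oracle, the joint problem has a randomized fully polynomial approximation scheme and a deterministic polynomial-time approximation scheme, up to an exponentially small additive error (Theorem 3).

For mean-variance data these results become explicit and the additive error disappears. In $\mathrm{MV}_{\mathbb R}$ we recover the theorems of MRZ under weaker hypotheses (Theorems 4 and 5). Exact sequencing is NP-hard in both mean-variance models. In $\mathrm{MV}_{\mathbb R}$ it stays NP-hard when (C) is violated by at most $2^{-n}$ standard deviations (Theorem 6).

For general instances of $\mathrm{MV}_{\mathbb R}$ we obtain only the factor $5/4+\epsilon$, not an approximation scheme. As in MRZ, all jobs have the same waiting rate, and the worst case involves strong positive dependence.

Section 2 treats general marginal information. Sections 3 and 4 specialize it to the mean-variance and mean-support models, and §5 concludes. Proofs are in the appendix.

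## 2. Newsvendor Approach

For each job define
$$
\phi_j(s)=\sup_{F\in\mathcal F_j}E_F(p-s)^+,\qquad h_j(v)=\sup_{F\in\mathcal F_j}\int_{1-v}^1F^{-1}(\omega)\,d\omega\quad(0\le v\le1),
$$
$$
g_j(u)=\max_{0\le v\le\min(u,1)}h_j(v)\quad(u\ge0).
$$
The worst-case expected overrun $\phi_j$ is convex, nonincreasing, and 1-Lipschitz.

**Lemma 1.** *The function $h_j$ is continuous and concave, $h_j(0)=0$, and $\phi_j(s)=\max_v\{h_j(v)-vs\}$. The function $g_j$ is continuous, concave, and nondecreasing. For nonnegative durations, $g_j(u)=h_j(\min(u,1))$.*

**Lemma 2.** *If $0\le v_1\le\dots\le v_n\le1$, then*
$$
\sum_i\pi_i\,[h_{\psi_i}(v_i)-v_is_i]\le\Phi(\psi,\mathbf s)\le\sum_i\pi_i\phi_{\psi_i}(s_i).
$$
*If also $\pi_iv_i\le\kappa$ for all $i$, then*
$$
G(\psi)\ge\sum_i\pi_ih_{\psi_i}(v_i)-\kappa T.\tag{1}
$$

### 2.1. Optimal Job Allowances

Define
$$
U(\psi)=\min_{\mathbf s\in\mathcal S}\sum_i\pi_i\phi_{\psi_i}(s_i),\qquad L_\psi(\kappa)=\sum_i\pi_ig_{\psi_i}(\kappa/\pi_i)-\kappa T.\tag{2}
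$$
The function $L_\psi$ is concave and has a maximizer in $[0,\pi_1]$. We write $\partial g_j$ for the superdifferential of $g_j$ on $[0,\infty)$.

**Theorem 1.** *Let $\kappa^*$ maximize $L_\psi$ over $\kappa\ge0$. Then $G(\psi)\le U(\psi)=L_\psi(\kappa^*)$. The minimizers in (2) are the $\mathbf s\in\mathcal S$ with*
$$
s_i\in\partial g_{\psi_i}(\kappa^*/\pi_i)\ \text{ for all }i,\qquad\kappa^*\Big(T-\sum_is_i\Big)=0.\tag{3}
$$
*Moreover, $G(\psi)=U(\psi)$ and these allowances are min–max optimal in each of the following cases.*

*(a) Durations are nonnegative.*

*(b) The maximizers $v_i$ that define $g_{\psi_i}(\kappa^*/\pi_i)$ can be chosen nondecreasing in $i$.*

The proof also identifies a worst-case distribution. If marginals attaining $h_{\psi_i}(v_i)$ exist, their comonotone coupling is one. In case (a) we take $v_i=\min(1,\kappa^*/\pi_i)$.

### 2.2. Optimal Job Sequence

Let $g_j'$ be the right derivative and put $e_j(u)=g_j(u)-ug_j'(u)$ for $u>0$. Write $j\preceq k$ if $e_j(u)\le e_k(u)$ for all $u>0$.

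For a known nonnegative marginal $F$, we have $e_j(u)=E(p-F^{-1}(1-u))^+$ for $u<1$, and $e_j(u)$ is the mean for $u\ge1$. In that case $\preceq$ is the excess wealth order (Shaked and Shanthikumar 2007, §3.C) combined with the order of the means.

**Theorem 2.** *Suppose that durations are nonnegative.*

*(a) If $j\preceq k$ and $k$ precedes $j$, exchanging them does not increase $G$, whatever $T$, $\gamma$, and the other jobs are. In particular, if $1\preceq\dots\preceq n$, the sequence $(1,\dots,n)$ is optimal.*

*(b) If $j\not\preceq k$, there are $T$ and $\gamma$ for which, with only these two jobs, it is strictly better to put $k$ first.*

*(c) Let $\kappa^*$ maximize $L_{(1,\dots,n)}$. If $e_1\le\dots\le e_n$ on $(\kappa^*/\pi_1,\kappa^*/\gamma)$, then $(1,\dots,n)$ is optimal.*

### 2.3. Approximation Schemes

When jobs are incomparable, sorting must be replaced by an algorithm. Let $T$ and $\gamma$ be rational, and put $U^*=\min_\psi U(\psi)$.

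**Theorem 3.** *Suppose that $\phi_j(s)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and in the lengths of the input and of the rational $s\ge0$. Given $\epsilon,\delta\in(0,1)$, one can find $\psi$ and $\mathbf s\in\mathcal S$ with*
$$
\Phi(\psi,\mathbf s)\le(1+\epsilon)U^*+\delta
$$
*in either of two ways:*

*(a) with probability at least $3/4$, in time polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$;*

*(b) deterministically, in $(n/\epsilon)^{O(1/\epsilon)}$ times such a polynomial.*

*For nonnegative durations, $U^*=\mathrm{OPT}$.*

Randomness enters only through *bipartite exact matching*. This problem asks for a perfect matching with exactly $t$ red edges in a bipartite graph with red and blue edges. The dependence on it cannot be avoided.

**Proposition 1.** *Part (a) can be achieved deterministically if and only if bipartite exact matching is in P. The "only if" direction holds already for $\gamma=2$ and known, finitely supported, nonnegative marginals.*

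A preprint of Du (2026) announces that bipartite exact matching is in P. None of our results relies on it.

## 3. The Mean-Variance Model

### 3.1. Optimal Job Allowances

Define the cutoffs
$$
\bar u_j=\frac{\mu_j^2}{\mu_j^2+\sigma_j^2}\ \text{ in }\mathrm{MV}_+,\qquad\bar u_j=\frac12\Big(1+\frac{\mu_j}{\sqrt{\mu_j^2+\sigma_j^2}}\Big)\ \text{ in }\mathrm{MV}_{\mathbb R}.
$$

**Lemma 3.** *In $\mathrm{MV}_{\mathbb R}$, $h_j(v)=\mu_jv+\sigma_j\sqrt{v(1-v)}$. In $\mathrm{MV}_+$, $h_j(v)$ is the minimum of this expression and $\mu_j$. In both models $g_j(u)=h_j(\min(u,\bar u_j))$.*

**Theorem 4.** *Fix $\psi$ and let $\kappa^*$ maximize $L_\psi$. There are allowances that sum to $T$ and satisfy, with $j=\psi_i$,*
$$
s_i=\begin{cases}\mu_j+\sigma_j\eta(\kappa^*/\pi_i),&\kappa^*/\pi_i<\bar u_j,\\0,&\kappa^*/\pi_i>\bar u_j,\end{cases}
$$
*with $0\le s_i\le\mu_j+\sigma_j\eta(\bar u_j)$ in case of equality.*

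*(a) In $\mathrm{MV}_+$, all such allowances are optimal.*

*(b) In $\mathrm{MV}_{\mathbb R}$, they are optimal if $\min(\kappa^*/\pi_i,\bar u_{\psi_i})$ is nondecreasing in $i$. In all cases their cost is at most $U(\psi)\le\frac54G(\psi)$.*

Thus in $\mathrm{MV}_+$ each job receives either the safety-stock allowance of MRZ or no allowance, apart from ties. Under (C), we have $\kappa^*=\hat\kappa$ and $\hat\kappa/\pi_i\le\bar u_i$ in $\mathrm{MV}_{\mathbb R}$, so part (b) returns their allowances. Part (b) also solves the twenty-job example of §1.1 exactly.

### 3.2. When Ordering by Variance Is Optimal

**Theorem 5.** *(a) In $\mathrm{MV}_{\mathbb R}$, index the jobs by increasing variance and let $\kappa^*$ maximize $L_{(1,\dots,n)}$. Put $v_i=\min(\kappa^*/\pi_i,\bar u_i)$ and $y_i=\pi_iv_i$. OV is optimal if $v_i$ is nondecreasing, $y_i$ is nonincreasing, and $\mu_i\le\mu_l$ whenever $y_i>y_l$.*

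*(b) In $\mathrm{MV}_+$, $j\preceq k$ if and only if*
$$
\sigma_j\le\sigma_k,\qquad\mu_j\le\mu_k,\qquad\text{and}\qquad\big(\sigma_j/\mu_j\le\sigma_k/\mu_k\ \text{ or }\ 2\sigma_j\le\sigma_k\big).
$$

Condition (C) is the case of (a) in which $y_i$ is constant. If all jobs have the same coefficient of variation, the hypotheses of (a) always hold, and (b) orders the jobs by variance. OV is then optimal in both models for every $T$ and $\gamma$.

**Remark 1.** In general, OV can lose a factor arbitrarily close to $1+(n-1)/\gamma$. In $\mathrm{MV}_+$, take $\mu_1=\sigma_1=1$, give the other jobs standard deviation 2 and means tending to zero, and set $T=\sum_j\mu_j$. With job 1 in position $i$, the value $G=U$ tends to $\pi_i/2$, and OV puts job 1 first. In $\mathrm{MV}_{\mathbb R}$ the same factor arises with $T=0$, when job 1 has mean 1 and the smallest variance, and all other parameters tend to zero.

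### 3.3. Sequencing Arbitrary Jobs

**Theorem 6.** *For rational data, finding an optimal sequence is NP-hard*

*(a) in $\mathrm{MV}_+$, even with $\gamma=20$;*

*(b) in $\mathrm{MV}_{\mathbb R}$, even on instances with $\hat s_i\ge-2^{-n}\sigma_i$ for all $i$.*

**Corollary 1.** *With rational data and no condition on $T$ or $\gamma$, both algorithms of Theorem 3 achieve cost at most $(1+\epsilon)\mathrm{OPT}$ in $\mathrm{MV}_+$ and at most $(5/4+\epsilon)\mathrm{OPT}$ in $\mathrm{MV}_{\mathbb R}$.*

## 4. The Mean-Support Model

Now let job $j$ have mean $\mu_j$ and support in $[\ell_j,r_j]$, where $0\le\ell_j<\mu_j<r_j$. Put $q_j=(\mu_j-\ell_j)/(r_j-\ell_j)$.

**Corollary 2.** *(a) Fix $\psi$ and let $\kappa^*$ maximize $L_\psi$. Some optimal schedule gives job $j=\psi_i$ the allowance $r_j$, $\ell_j$, or $0$ according as $\kappa^*/\pi_i$ lies in $(0,q_j)$, $(q_j,1)$, or $(1,\infty)$. Boundary cases are resolved by (3).*

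*(b) Suppose that $q_j$ is nonincreasing and $\mu_j-\ell_j$ is nondecreasing in $j$. Then $(1,\dots,n)$ is optimal if either $\mu_j$ is nondecreasing or $L_{(1,\dots,n)}$ has a maximizer in $[0,\gamma]$.*

*(c) For arbitrary rational data, both algorithms of Theorem 3 achieve cost at most $(1+\epsilon)\mathrm{OPT}$.*

For nonnegative supports this extends Theorems 5 and 6 of MRZ. Both of those assume a multiplier in $(0,\gamma)$, and the second also assumes that all $q_j$ are equal.

## 5. Conclusion

With nonnegative durations and marginal information, the min–max appointment problem separates into one-job problems linked by a budget. This gives the allowances and identifies when sorting is valid. It also gives approximation schemes in cases where exact sequencing is NP-hard.

Two questions remain. The first is whether $\mathrm{MV}_{\mathbb R}$ has an approximation scheme. The second is how well one can sequence jobs with different waiting rates, where $\pi_i$ depends on which jobs follow position $i$.

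## Appendix. Proofs of Analytical Results

### Proof of Lemma 1

For one distribution, let $h_F(v)=\int_{1-v}^1F^{-1}$. We use the standard identities (see Rockafellar and Uryasev 2002)
$$
h_F(v)=\inf_s\{vs+E_F(p-s)^+\},\qquad E_F(p-s)^+=\max_v\{h_F(v)-vs\}.
$$
The first shows that $h_F(v)$ is jointly concave in $(v,F)$. Its supremum over the convex set $\mathcal F_j$ is therefore concave in $v$. Uniform integrability makes the functions $h_F$ equicontinuous, so $h_j$ is continuous. Taking suprema in the second identity gives the formula for $\phi_j$.

The function $g_j$ follows $h_j$ up to a maximizer and is constant afterwards, which gives its properties. For nonnegative durations each $h_F$ is nondecreasing. ∎

### Proof of Lemma 2

Put $x_i=p_{\psi_i}-s_i$. Then $W_{i+1}=\max\{0,\max_{k\le i}\sum_{l=k}^ix_l\}\le\sum_{l\le i}x_l^+$. Hence $f\le\sum_i\pi_ix_i^+$, which gives the upper bound.

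For the lower bound, choose $F_j\in\mathcal F_j$ and set $p_j=F_j^{-1}(\omega)$ for one uniform variable $\omega$. The indicators $\chi_i=\mathbf 1\{\omega>1-v_i\}$ are nondecreasing in $i$. Therefore $W_{i+1}\ge\sum_{l\le i}\chi_lx_l$, and $f\ge\sum_i\pi_i\chi_ix_i$. Take expectations and then the supremum over the $F_j$.

Finally, (1) follows from $\sum_i\pi_iv_is_i\le\kappa T$. ∎

### Proof of Theorem 1

Lemma 2 gives $G\le U$. By Lemma 1 and the minimax theorem on the compact convex sets $\mathcal S$ and $[0,1]^n$,
$$
U(\psi)=\max_{\mathbf v\in[0,1]^n}\Big\{\sum_i\pi_ih_{\psi_i}(v_i)-T\max_i\pi_iv_i\Big\}=\max_{\kappa\ge0}L_\psi(\kappa).
$$
For $s\ge0$, Lemma 1 gives $\phi_j(s)=\max_{u\ge0}\{g_j(u)-us\}$. Thus $\phi_j(s)\ge g_j(u)-us$, with equality exactly when $s\in\partial g_j(u)$. For $\mathbf s\in\mathcal S$ it follows that
$$
\sum_i\pi_i\phi_{\psi_i}(s_i)\ge L_\psi(\kappa^*)+\kappa^*\Big(T-\sum_is_i\Big)\ge L_\psi(\kappa^*).
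$$
Both inequalities are tight exactly under (3).

In case (b), inequality (1) gives $G(\psi)\ge L_\psi(\kappa^*)$. Hence $G=U$, and by Lemma 2 every minimizer in (2) is optimal. Case (a) is case (b) with $v_i=\min(1,\kappa^*/\pi_i)$. ∎

### Proof of Theorem 2

Fix $\kappa>0$. The function $z\mapsto zg_j(\kappa/z)$ is locally Lipschitz on $(0,\infty)$, with derivative $e_j(\kappa/z)$ almost everywhere. If $k$ is in position $i$ and $j$ is in position $l>i$, exchanging them changes $L_\psi(\kappa)$ by
$$
\int_{\pi_l}^{\pi_i}[e_j(\kappa/z)-e_k(\kappa/z)]\,dz.\tag{4}
$$
Since $G=\max L_\psi$ and $L_\psi(0)=0$, this proves (a).

For (c), sorting any $\psi$ by exchanges gives $G(\psi)\ge L_\psi(\kappa^*)\ge L_{(1,\dots,n)}(\kappa^*)=G(1,\dots,n)$.

For (b), right continuity gives $0<u<u'$ with $e_j>e_k$ on $[u,u']$. Set $\gamma=u/(u'-u)$ and $\kappa=\gamma u'$, so that $\kappa/\pi_1=u$ and $\kappa/\pi_2=u'$. Set $T=g_k'(u)+g_j'(u')\ge0$. Then $\kappa$ maximizes $L_{(k,j)}$, and (4) gives
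$$
G(k,j)=L_{(k,j)}(\kappa)<L_{(j,k)}(\kappa)\le G(j,k).\qquad∎
$$

### Proof of Theorem 3

In this proof allowances are indexed by job. Let $(\psi^*,\mathbf s^*)$ attain $U^*$.

We try every job $l$ as the last job. We also try every $V=2^a\delta$, $a=0,1,\dots$, until $V$ exceeds a computed upper bound on $\pi_1\sum_j\phi_j(0)$. One guess has $l=\psi^*_n$ and $U^*\le V\le2U^*+\delta$, and we analyze that guess. Any guess for which a bound below visibly fails is discarded.

Put $w_l=\gamma$, and $w_j=\gamma+1$ for $j\ne l$. In any sequence ending with $l$, the weight $\pi_i$ of job $j$ lies in $[w_j,nw_j]$. In particular, $w_j\phi_j(s_j^*)\le V$.

*Step 1: Lower bounds on the allowances.* For each $j$, bisect an interval $[\underline s,\overline s]$, initially $[0,T]$, while maintaining
$$
\underline s\le s_j^*,\qquad w_j\phi_j(\overline s)\le2V.
$$
At the midpoint, estimate $w_j\phi_j$ to within $V/2$. Replace $\underline s$ if the estimate exceeds $3V/2$, and replace $\overline s$ otherwise. Stop when the length is at most $V/w_j$, and call the left end $b_j$. Then $b_j\le s_j^*$, and the Lipschitz property gives $w_j\phi_j(b_j)\le3V$.

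*Step 2: A grid of polynomial size.* Put $R=T-\sum_jb_j\ge0$, $\theta=\epsilon/n^2$, and $M=\lceil n/\theta\rceil$. Define $s_{jk}=b_j+kR/M$ for $0\le k\le M$. Any choice of indices with $\sum_jk_j\le M$ is feasible. Let
$$
k_j^*=\lceil(1-\theta)(s_j^*-b_j)M/R\rceil,
$$
with $k_j^*=0$ if $R=0$. Then $\sum_jk_j^*\le(1-\theta)M+n\le M$. By monotonicity and convexity,
$$
\phi_j(s_{jk_j^*})\le\phi_j\big((1-\theta)s_j^*+\theta b_j\big)\le\phi_j(s_j^*)+3\theta V/w_j.
$$
Compute rationals $z_{jk}$ with $0\le z_{jk}-\phi_j(s_{jk})\le\epsilon V/(n^2w_j)$. Then $w_jz_{jk}\le4V$.

Call $\sum_i\pi_iz_{\psi_i,k_{\psi_i}}$ the *estimated cost* of $(\psi,\mathbf k)$. By Lemma 2 it bounds $\Phi$ from above. For $(\psi^*,\mathbf k^*)$ it is at most $U^*+4\epsilon V$.

*Step 3 for part (a).* Form a bipartite multigraph on positions and jobs. It has an edge $(i,j,k)$ for each $k$ and each pair in which $i=n$ exactly when $j=l$. Put
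$$
C_{ijk}=\lceil n\pi_iz_{jk}/(\epsilon V)\rceil\le4n^2/\epsilon+1,
$$
and give the edge weight $(nM+1)C_{ijk}+k$. The weight of a perfect matching determines both its total $C$ and its total $k$.

Following Papadimitriou and Yannakakis (1982), replace each edge of weight $w$ by a path of $2w+3$ edges. Color $w$ of its odd-numbered edges red and all its other edges blue. The new graph is bipartite and has polynomial size. Its perfect matchings correspond to the original ones, with red count equal to weight.

Mulmuley et al. (1987) give a randomized polynomial-time algorithm that finds a perfect matching with a prescribed number of red edges, with probability at least $1/2$ if one exists. Run it twice for every possible number, and keep the matchings with total $k$ at most $M$. With probability at least $3/4$, one of them has the weight of $(\psi^*,\mathbf k^*)$. Its estimated cost is at most $U^*+5\epsilon V$.

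*Step 3 for part (b).* Guess $k_l^*$ as well. Put $w=\gamma+1$ and $t_a=(1+\epsilon)^a\epsilon V/(n^2w)$ for $0\le a\le A$, where $A$ is least with $t_A\ge4V/w$.

Let $N_a$ count the jobs $j\ne l$ with $z_{jk_j^*}>t_a$. Round each positive $N_a$ up to the least number $\hat N_a\ge N_a$ of the form $\min\{n-1,\lfloor(1+\epsilon)^b\rfloor\}$ with $b$ a nonnegative integer. Put $\hat N_a=0$ if $N_a=0$. Then $\hat N_a\le(1+\epsilon)N_a$.

The sequence $\hat N$ is nonincreasing. Both its length and its number of possible values are $O(\epsilon^{-1}\log(n/\epsilon))$. We can therefore enumerate all $(n/\epsilon)^{O(1/\epsilon)}$ candidates.

Give position $n-r$ the cap $\min\{t_a:\hat N_a<r\}$, for $1\le r<n$. Solve the assignment problem in which a job costs the least $k$ for which $z_{jk}$ meets the cap of its position. The job with the $r$th largest $z_{jk_j^*}$ meets the cap of position $n-r$. The optimal assignment therefore uses at most $M-k_l^*$ units.

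With $\Pi(N)=\sum_{r=1}^N(\gamma+r)$, the weighted sum of the caps is
$$
t_0\Pi(n-1)+\sum_{a<A}(t_{a+1}-t_a)\Pi(\hat N_a).
$$
Here $\Pi(\hat N_a)\le(1+\epsilon)^2\Pi(N_a)$ and $t_0\Pi(n-1)\le\epsilon V$. With $N_a$ in place of $\hat N_a$, the display is the weighted sum of the sorted values $z_{jk_j^*}$, each rounded up to a threshold. Rounding replaces $z$ by at most $t_0+(1+\epsilon)z$, and sorting does not increase the sum. The estimated cost is thus at most $(1+\epsilon)^3(U^*+5\epsilon V)$.

In both parts, output the feasible candidate of least estimated cost over all guesses. Dividing $\epsilon$ by a constant gives the stated bound. ∎

### Proof of Proposition 1

A deterministic decision algorithm for exact matching also finds a matching, by deleting edges one at a time. This proves the "if" direction.

For the converse, take a colored bipartite graph on $n$ positions and $n$ jobs, with target $0\le t\le n$. Let $N_{ij}$ indicate a non-edge and $R_{ij}$ a red edge. Set $\gamma=2$, $u_i=1/\pi_i$, $\lambda=(n+1)^{-2}$, and $\zeta=\lambda^2/4$. Define the affine functions
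$$
A_{ij}(u)=4u-u^2+(u-u_i)^2+\zeta[N_{ij}+R_{ij}(u-u_i)],
$$
and let $h_j(u)=\min\{4u,\min_iA_{ij}(u)\}$ on $[0,1]$. This function is concave, increasing, piecewise linear, and zero at zero. It belongs to the distribution whose values are its slopes and whose probabilities are the lengths of its pieces.

The points $0,u_1,\dots,u_n$ are at least $\lambda$ apart. For $|u-u_i|\le\lambda/4$, the $i$th function therefore lies at least $\lambda^2/2=2\zeta$ below the others before perturbation. Each perturbation is at most $\zeta$ in absolute value, so $h_j=A_{ij}$ there.

Set $T=\sum_i(4-2u_i)+\zeta t$ and $V=\sum_iu_i-\zeta t\le n$. For $|\kappa-1|\le\lambda/4$,
$$
L_\psi(\kappa)=V+\zeta\sum_i\pi_iN_{i\psi_i}+\zeta(\kappa-1)\Big(\sum_iR_{i\psi_i}-t\Big).
$$
By Theorem 1 and concavity, $G(\psi)=V$ if $\psi$ is an exact matching, and $G(\psi)\ge V+\zeta\lambda/4$ otherwise. With inverse-polynomial $\epsilon$ and $\delta$, the scheme must return an exact matching whenever one exists. ∎

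### Proof of Lemma 3

The Cauchy–Schwarz inequality gives $h_j(v)\le\mu_jv+\sigma_j\sqrt{v(1-v)}$. For $0<v<1$, equality holds for the distribution with mass $v$ at $\mu_j+\sigma_j\sqrt{(1-v)/v}$ and the remaining mass at $\mu_j-\sigma_j\sqrt{v/(1-v)}$. The derivative of the bound is $\mu_j+\sigma_j\eta(v)$, which vanishes at the cutoff of $\mathrm{MV}_{\mathbb R}$.

The two-point distribution is nonnegative exactly up to the cutoff of $\mathrm{MV}_+$. There the bound equals $\mu_j$, and beyond it the bound is at least $\mu_j$. In $\mathrm{MV}_+$, $h_j$ is nondecreasing and at most $\mu_j$, so it equals $\mu_j$ beyond the cutoff. ∎

### Proof of Theorem 4

Since $\eta(0+)=\infty$, we have $\kappa^*>0$. By Lemma 3, the stated allowances are exactly those in (3). Theorem 1 gives everything except the factor $5/4$.

In $\mathrm{MV}_{\mathbb R}$, let $0\le x\le w\le1$ and $v=\frac45w\in[\frac45x,\frac45]$. The concave function $\sqrt{v(1-v)}$ is at least $\frac45\sqrt{x(1-x)}$ at both ends of this interval, and hence throughout it. Also $\mu_jv\ge\frac45\mu_jx$. Maximizing over $x$ gives $h_j(\frac45w)\ge\frac45g_j(w)$.

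Now apply (1) with $v_i=\frac45\min(1,\kappa^*/\pi_i)$ and $\kappa=\frac45\kappa^*$. It gives $G(\psi)\ge\frac45U(\psi)$. ∎

### Proof of Theorem 5

(a) For every $\psi$, inequality (1) gives
$$
G(\psi)\ge\sum_i\mu_{\psi_i}y_i+\sum_i\sigma_{\psi_i}\sqrt{y_i\pi_i(1-v_i)}-\kappa^*T.
$$
The square roots are nonincreasing in $i$. By the rearrangement inequality, as in the argument of MRZ, the identity minimizes both sums. At the identity the right side equals $U(1,\dots,n)\ge G(1,\dots,n)$.

(b) Put $\theta=\sqrt{u/(1-u)}$, with $\theta=\infty$ for $u\ge1$. By Lemma 3, $e_j=\sigma_j\theta/2$ for $\theta<\mu_j/\sigma_j$, and $e_j=\mu_j$ otherwise. Small and large $\theta$ give the first two conditions.

Suppose that they hold. On $[\mu_k/\sigma_k,\mu_j/\sigma_j)$ we have $e_j<\mu_j/2\le e_k$. On $[\mu_j/\sigma_j,\mu_k/\sigma_k)$ we need $\mu_j\le\sigma_k\theta/2$. This holds exactly when the interval is empty or $2\sigma_j\le\sigma_k$. ∎

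### Proof of Theorem 6

*Step 1: The source problem.* Subset Sum (Karp 1972) stays NP-hard when its positive integers $x_1,\dots,x_m$ satisfy $x_{k+1}\ge\frac54x_k$.

To see this, take items $b_1,\dots,b_r$ and a target $t_0\le\sum_lb_l$, and put $K=3\sum_lb_l$. Use the items $2^lK$ for $0\le l\le r+2$ and $3\cdot2^lK+b_l$ for $1\le l\le r$, with target $t=t_0+3\cdot2^{r+1}K$. After sorting, consecutive ratios are at least $24/19>5/4$. A new solution gives an old one modulo $K$. An old solution extends to a new one by using the items $2^lK$. Put $X=\sum_kx_k\ge t$.

*Step 2: What the constructions must satisfy.* We use $n=2m$ jobs $A_k,B_k$. For $I\subseteq\{1,\dots,m\}$, the *paired* sequence $\psi^I$ places $A_k$ and $B_k$ in positions $2k-1$ and $2k$, with $A_k$ first exactly when $k\in I$. We find $\kappa_0$, $V$, and $\rho\ge2^{-\mathrm{poly}}$, where poly is a polynomial in the input length, such that:

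1. $L_{\psi^I}(\kappa_0)=V$ and $L'_{\psi^I}(\kappa_0)=\sum_{k\in I}x_k-t$.
2. For $|\kappa-\kappa_0|\le\rho$, we have $G(\psi^I)\ge L_{\psi^I}(\kappa)$ and $|L''_{\psi^I}(\kappa)|\le1/\rho$.
3. Every unpaired sequence has $G\ge V+\rho/2$.

If $I$ solves Subset Sum, concavity gives $G(\psi^I)\le U(\psi^I)=V$. If it does not, the derivative in property 1 is a nonzero integer. Moving $\kappa$ by $\rho$ then gives $G(\psi^I)\ge V+\rho/2$. So an optimal sequence reveals a solution whenever one exists.

The data below involve square roots and can be approximated to within $2^{-\mathrm{poly}}$ in polynomial time. Such rounding preserves the gap, because $G(\psi)$ is $\pi_1$-Lipschitz in each of $\mu_j,\sigma_j,T$. In $\mathrm{MV}_+$ this follows from Theorem 1 and Lemma 3. In $\mathrm{MV}_{\mathbb R}$ it follows by writing $p_j=\mu_j+\sigma_jZ_j$, since $f$ is $\pi_1$-Lipschitz in each duration and allowance.

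Put $a_i(\kappa)=\sqrt{\kappa(\pi_i-\kappa)}$, so that $a_i'(\kappa)=\eta(\kappa/\pi_i)$. A job in position $i$ that is below its cutoff contributes $\kappa\mu+\sigma a_i(\kappa)$ to $L_\psi$. At $\kappa_0$, define
$$
d_i=a_i-a_{i+1}=\frac{\kappa_0}{a_i+a_{i+1}},\qquad c_i=a_i'-a_{i+1}'.
$$
Both are positive, and $d_i$ increases in $i$.

In each construction we choose $T\ge0$ so that $L'_{\psi^\emptyset}(\kappa_0)=-t$, and we put $V=L_{\psi^\emptyset}(\kappa_0)$. Property 1 then holds if switching pair $k$ from $B_kA_k$ to $A_kB_k$ leaves $L(\kappa_0)$ unchanged and adds $x_k$ to its derivative.

The bound on $L''$ holds for small $\rho$ in both constructions. Indeed, all $\sigma_j\le2^{\mathrm{poly}}$, no job crosses its cutoff near $\kappa_0$, and $\kappa/\pi_i$ stays an inverse-polynomial distance from 0 and 1.

*Step 3: Construction for $\mathrm{MV}_+$.* Take $\gamma=20$ and $\kappa_0=5$. Put $\alpha_k=x_k/c_{2k-1}$ and $\beta_k=\alpha_kd_{2k-1}$. Give $A_k$ mean and standard deviation $\alpha_k$. Give $B_k$ mean $\beta_k$ and standard deviation $\pi_1\beta_k$.

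For $\kappa\in[4,6]$ and in every position $i$, job $A_k$ is below its cutoff and $B_k$ is above its cutoff. They contribute $\alpha_k(\kappa+a_i(\kappa))$ and $\beta_k\pi_i$, respectively. Switching pair $k$ adds $\alpha_k(a_{2k-1}-a_{2k})(\kappa)-\beta_k$, which gives property 1. Property 2 follows from Theorem 1(a).

For property 3, note that
$$
c_i=\int_{\pi_{i+1}}^{\pi_i}\frac{z\,dz}{4\sqrt5\,(z-5)^{3/2}}.
$$
Hence $c_{i+2}/c_i\le(17/15)^{3/2}<1.21$, and so $\alpha_{k+1}\ge1.03\,\alpha_k$. We claim that every unpaired sequence has an exchange lowering $L(\kappa_0)$ by at least $0.03\,\alpha_1d_1$.

If two $A$ jobs or two $B$ jobs are out of index order, exchange them. Otherwise some adjacent $A_k$ and $B_l$ appear with the larger index first, and they occupy positions $k+l-1$ and $k+l$. If $k>l$, exchanging them saves
$$
\alpha_kd_{k+l-1}-\alpha_ld_{2l-1}\ge(\alpha_k-\alpha_l)d_1.
$$
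If $l>k$, it saves $\alpha_ld_{2l-1}-\alpha_kd_{k+l-1}\ge(\alpha_l-\alpha_k)d_1$. This proves the claim.

Repeated exchanges end at a paired sequence, whose value is $V$. Thus every unpaired sequence has $G(\psi)\ge L_\psi(\kappa_0)\ge V+0.03\,\alpha_1d_1$.

*Step 4: Construction for $\mathrm{MV}_{\mathbb R}$.* Take $\gamma=4n$ and $\kappa_0=3n$. Then $u_i=\kappa_0/\pi_i$ lies in $[3/5,3/4]$. On that interval $\eta<0$ and $-4\le\eta'\le-2$. Moreover,
$$
u_{i+1}-u_i\ge\frac1{9n},\qquad d_i\ge\frac12,\qquad c_i\le\frac3{4n}.
$$
Put $\Lambda=2^{n+3}nX^2$ and $\tau_k=x_k/(8^k\Lambda)\le1/(256n)$. Let $\omega_k=u_{2k}-\tau_k$, which lies in $(u_{2k-1},u_{2k})$. The function $H_k(u)=\sqrt{u(1-u)}-\eta(\omega_k)u$ peaks at $\omega_k$. Define
$$
P_k=\pi_{2k}[H_k(\omega_k)-H_k(u_{2k})],\qquad\theta_k=P_k/d_{2k-1},\qquad\xi_k=\eta(\omega_k)-\eta(u_{2k})-\theta_kc_{2k-1}.
$$
The bounds on $\eta'$ give $4n\tau_k^2\le P_k\le10n\tau_k^2$, then $0<\theta_k\le20n\tau_k^2<1/4$, and then $\tau_k\le\xi_k\le4\tau_k$. Set
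$$
\beta_k=x_k/\xi_k\in[8^k\Lambda/4,\ 8^k\Lambda].
$$
Give $A_k$ mean and standard deviation $(1-\theta_k)\beta_k$, so that its cutoff exceeds $0.85$. Give $B_k$ standard deviation $\beta_k$ and mean $-\eta(\omega_k)\beta_k>0$, so that its cutoff is $\omega_k$.

For $|\kappa-\kappa_0|\le\min_k\tau_k$ we have $\kappa/\pi_{2k-1}<\omega_k<\kappa/\pi_{2k}$. In a paired sequence, the only jobs above their cutoffs are therefore the $B_k$ in position $2k$. The values $\min(\kappa/\pi_i,\bar u_{\psi_i})$ are nondecreasing, so (1) gives property 2.

Switching pair $k$ adds
$$
\beta_k\big\{\pi_{2k}[H_k(\omega_k)-H_k(\kappa/\pi_{2k})]-\theta_k(a_{2k-1}-a_{2k})(\kappa)\big\}.
$$
At $\kappa_0$ this is zero and has derivative $\beta_k\xi_k=x_k$. Property 1 follows.

For property 3, inequality (1) with $v_i=u_i$ gives
$$
G(\psi)\ge J(\psi):=\kappa_0\Big(\sum_j\mu_j-T\Big)+\sum_i\sigma_{\psi_i}a_i(\kappa_0).
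$$
For paired sequences,
$$
J(\psi^I)=V-\sum_{k\in I}\beta_kP_k\ge V-10n\sum_kx_k\tau_k\ge V-1.
$$
Standard deviations increase by at least $4\Lambda$ from one pair to the next. An unpaired sequence has two adjacent jobs with decreasing pair indices, and exchanging them lowers $J$ by at least $2\Lambda$. Repeating until the sequence is paired gives $J(\psi)\ge V-1+2\Lambda\ge V+1$.

It remains to bound the violation of (C). The OV sequence is $\psi=\psi^{\{1,\dots,m\}}$. Put $o_i=\mu_{\psi_i}+\sigma_{\psi_i}\eta(u_i)$. This number is positive for $A_k$ and lies in $[-4x_k,0]$ for $B_k$. Property 1 gives $\sum_io_i^+-T=X-t$, so $|\sum_io_i-T|\le4X$.

Replacing $\kappa_0$ by $\hat\kappa$ moves all the $o_i$ in the same direction and makes their sum equal to $T$. Hence $\hat s_i\ge-8X$. Every standard deviation is at least $\Lambda$, so the violation is at most $2^{-n-1}$ standard deviations. The spare factor of two absorbs the rounding of the data. ∎

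### Proof of Corollary 1

Lemmas 1 and 3 give Scarf's formula
$$
\phi_j(s)=\tfrac12\Big(\sqrt{\sigma_j^2+(s-\mu_j)^2}-s+\mu_j\Big).
$$
The exception is $\mathrm{MV}_+$ with $s\le(\mu_j^2+\sigma_j^2)/(2\mu_j)$, where $\phi_j(s)=\mu_j-\bar u_js\ge\mu_j/2$. These formulas provide the oracle. They also show that $U^*\ge\gamma\phi_1(T)\ge2^{-\mathrm{poly}}$, so we may take $\delta\le\epsilon U^*$.

Finally, $U^*=\mathrm{OPT}$ in $\mathrm{MV}_+$, and $U^*\le\frac54\mathrm{OPT}$ in $\mathrm{MV}_{\mathbb R}$ by Theorem 4. Rescale $\epsilon$. ∎

### Proof of Corollary 2

The support bounds give $h_j(v)\le\min\{r_jv,\ \mu_j-\ell_j(1-v)\}$. The distribution on $\{\ell_j,r_j\}$ with mean $\mu_j$ attains this bound. Part (a) now follows from Theorem 1.

The function $e_j$ equals $0$ on $(0,q_j)$, equals $\mu_j-\ell_j$ on $[q_j,1)$, and equals $\mu_j$ on $[1,\infty)$. Part (b) follows from Theorem 2(a) and (c).

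For (c), $\phi_j(s)=\max\{0,\ q_j(r_j-s),\ \mu_j-s\}$. If $T\ge\sum_jr_j$, the allowances $r_j$ have zero cost. Otherwise $U^*\ge\gamma(\min_jq_j)(\sum_jr_j-T)\ge2^{-\mathrm{poly}}$, and we take $\delta\le\epsilon U^*$ as before. ∎
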